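\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathrm m}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bB}{\mathbf B}
\newcommand{\bX}{\mathbf X}
\newcommand{\Vc}{V^{\mathrm{cal}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Singular-Stopping Control Driven by Nearly Unstable Hawkes Processes: Scaling Limits and Control Inside Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

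\begin{document}
\maketitle

\begin{abstract}
We study mixed singular-stopping control of a jump-diffusion driven by an exogenous linear Hawkes process whose branching ratio tends to one. The marks are bounded, the coefficients are Lipschitz, and the rewards are bounded and Lipschitz. The nonnegative kernels are arbitrary, provided that their normalized resolvents converge vaguely to a nonzero measure $\pi$. When the running cost does not depend on the control of jump severity, the values converge, with a polynomial error bound, to the value of a Brownian control problem posed in business time. This problem agrees, for all data, with the control problem of the weak limit of the Hawkes processes if and only if $\pi$ has no atom at zero. Otherwise the controller keeps the ability to observe and act inside the jumps of the limit. When protection against jumps is paid per unit of time, it becomes free in the limit if $\pi$ has no locally square-integrable density, and its cost remains in the limit problem if the resolvents converge in $L^2$. In an explicit shutdown problem, the limiting L\'evy model gives the value zero while the Hawkes values have a positive limit.
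\end{abstract}

\section{Introduction}
\subsection{Cascades of cyberattacks as a motivating framework}

Cyberattacks come in clusters \cite{Baldwin}. With this in mind, Agostino and Mastrolia \cite{AM} consider a manager whose project suffers losses at the events of a Hawkes process. The manager controls the volatility and the severity of the losses, injects capital through a singular control, and may stop. For kernels that are sums of exponentials, they approximate the problem by Markov decision processes (MDPs) with one state coordinate for each exponential.

Contagion matters most when the branching ratio is close to one. A single attack can then start a very large cascade, which may be over quickly compared with the life of the project. An MDP that resolves each event is impractical in this regime, and one would like to replace the Hawkes process by its scaling limit. These limits are well understood. They include integrated square-root processes, their rough versions and, when cascades are fast, the inverse Gaussian L\'evy process. Does solving the control problem of the limit process give the limit of the values?

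In general it does not. Consider a plant which earns $p<1$ per unit of time, suffers losses at mean rate one, and can be closed at any moment. In the inverse Gaussian model its cumulative profit is a supermartingale, so the plant is worth nothing. In the Hawkes models which converge to it, the manager can wait for a cascade, watch it develop, and close if it looks set to continue. For long horizons the limiting value approaches
\[
\frac{\bar a^2}{2}\Big(\log\frac1{1-p}-p\Big)>0,
\]
where $\bar a^2$ is the variance of the losses per unit of time. A cascade that takes no time in the limit still contains decisions and information. This paper identifies the limit problem that retains them.

\subsection{State of the art and contribution}

Scaling limits of nearly unstable Hawkes processes were obtained by Jaisson and Rosenbaum \cite{JR15,JR16} and, for very heavy tails, by Jusselin and Rosenbaum \cite{JuR}. General kernels are treated by Xu \cite{Xu} and by Pace and \v{Z}itkovi\'c \cite{PZ}, and the discontinuous limits are analyzed in \cite{Z}. Inverse Gaussian limits of square-root and Volterra processes appear in \cite{Mc,AAR,AAS}. The closest of these works is that of Abi Jaber, Attal and S{\o}jmark \cite{AAS}, which connects the bursts of a Volterra clock to the Brownian passages that produce the jumps of its limit. All these results concern uncontrolled processes.

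On the control side, Khabou and Talbi \cite{KT} prove that the value of a regular control problem is continuous under $L^1$ approximation of a stable kernel. Bielecki, Mastrolia and Yan \cite{BMY} combine such approximations with reinforcement learning, and \cite{DP,OS} study dynamic programming and stopping in Markovian Hawkes models. These works deal with a fixed Hawkes process. Scaling limits of controlled population models are studied in \cite{JuM}.

It is classical that convergence in law need not imply convergence of stopping values; sufficient conditions are given in \cite{LP,CT}. Bank and Besslich \cite{BB} show that the information available at a jump affects singular control. In our setting this information is determined by the scaling limit. To our knowledge, the limit of the control problem near criticality had not been identified.

The contributions of this paper are threefold. They hold for a linear Hawkes process with constant baseline, empty past and bounded marks, whose intensity is not controlled. The data satisfy Assumption \textbf{(L)} below: Lipschitz coefficients, bounded Lipschitz rewards, a positive price of capital, and a terminal reward at least equal to the stopping reward. We write $\pi\neq0$ for the limit of the normalized resolvents.

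\begin{enumerate}
\item \emph{The limit problem.} If the running cost does not depend on the severity control, the values converge to that of a Brownian problem in business time, the clock that counts expected events (Theorem \ref{thm:main}). The error is polynomial in a distance between resolvents, uniformly over kernels. No regularity, monotonicity or tail condition is imposed on the kernels.

\item \emph{When the weak limit is enough.} The limit problem agrees, for all data, with the control problem of the limit process if and only if $\pi(\{0\})=0$ (Theorem \ref{thm:dich}). In the example above, even a manager who may stop partway through a jump falls short if she observes only the losses (Proposition \ref{prop:plant}).

\item \emph{The cost of protection.} Suppose that the severity control is paid per unit of time, as in \cite{AM}. Its cost disappears in the limit if $\pi$ has no locally square-integrable density, and remains if the resolvents converge in $L^2$ (Theorem \ref{thm:prot}). For kernels of fixed shape this gives three regimes, with a transition at tail index $1/2$ (Corollary \ref{cor:shape}).
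\end{enumerate}

The proof transfers strategies in both directions between the Hawkes model and the limit. Stretching time follows the idea of Kushner and Martins \cite{KM}, also used in \cite{AM}; here it is the noise that must be stretched. The main difficulty is that the two controllers have slightly different calendars. An imitator cannot wait for missing information, because a whole cascade may pass in the meantime. We give her a short supply of simulated Brownian increments for each action, which she replenishes from her own observations. This adapts the stack-of-rewards construction for bandits \cite{LS}.

Section \ref{sec:model} presents the model and Section \ref{sec:limit} constructs the limit problem. Section \ref{sec:cv} contains the three theorems. Section \ref{sec:app} applies them to project management under cyber risk.

\section{The continuous time model}\label{sec:model}
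\subsection{Spaces and notations}

Fix a horizon $T>0$ and a scale parameter $a>0$. The marks have law $\m$ on $\R_+$. Two bounded measurable functions of the mark are given: the excitation $\varrho\ge0$, with $\int\varrho\,d\m=1$, and a function $\zeta$, possibly zero, with $\int\zeta\,d\m=0$. We set $\bar a^2=a^2\int\varrho^2d\m$.

For a measure $\pi$ on $[0,\infty)$ we write $\Pi(t)=\pi([0,t])$ and $\pi*f(t)=\int_{[0,t]}f(t-s)\pi(ds)$. Functions of time vanish on $(-\infty,0)$, and $\id(t)=t$ for $t\ge0$. Filtrations are augmented in the usual way.

The positive constants $C$ and $c$ may change at each occurrence. They depend on $T$, $a$, $\m$, $\varrho$, $\zeta$, on the data of the control problem and, once a limit $\pi$ is fixed, on a positive lower bound for $\Pi(T)$. They never depend on the kernel or on a strategy.

\subsection{Nearly unstable Hawkes processes and their clocks}

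A \emph{kernel} is a function $\varphi\ge0$ with $\int_0^\infty\varphi=1-\eps$, where $\eps\in(0,1/2]$. The associated marked Hawkes process $N$ has intensity
\[
\lambda_t=\lambda_\infty+\int_{(0,t)\times\R_+}\varphi(t-s)\varrho(z)N(ds,dz),
\qquad \lambda_\infty=\eps n,\qquad n=\frac{(1-\eps)^2}{a^2\eps^2}.
\]
Thus $n$ is the long-run rate of events. The relation between $\lambda_\infty$ and $\eps$ fixes the unit of time, and is the usual nearly unstable scaling.

The \emph{clock} is $A_t=n^{-1}\int_0^t\lambda_sds$. We call $t$ calendar time and $u=A_t$ business time. By the time-change representation \cite[Chapter 6]{EK},
\[
N((0,t]\times\cdot)=P((0,A_t]\times\cdot),
\]
where $P$ is a Poisson measure of intensity $n\,du\,\m(dz)$ and each $A_t$ is a stopping time of $P$. We call $P$ the \emph{driver}. With $\tilde P$ its compensated measure, define $\bB=(B,\tilde B)$ by
\[
B_u=\frac a{\sqrt n}\int_0^u\!\!\int\varrho(z)\tilde P(dv,dz),\qquad
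\tilde B_u=\frac1{\sqrt n}\int_0^u\!\!\int\zeta(z)\tilde P(dv,dz).
\]
This L\'evy martingale has jumps of size at most $C\eps$. Its covariance does not depend on $\varphi$, and $\E B_u^2=\bar a^2u$.

Put $\nu(dt)=\varphi(t)dt/(1-\eps)$ and $M=B\circ A$. The process
\[
S_u=(1-\eps)u+\eps B_u=\frac{1-\eps}{n}\int_0^u\!\!\int\varrho(z)P(dv,dz)
\]
is nondecreasing, and integrating the intensity gives
\begin{equation}\label{eq:A0}
A=\eps\,\id+\nu*(S\circ A)=(1-\eps)\,\nu*A+\eps(\id+\nu*M).
\end{equation}
The \emph{normalized resolvent} is the probability measure
\[
\pi_\varphi=\eps\sum_{j\ge0}(1-\eps)^j\nu^{*j}.
\]
Let $\mathsf k_\varphi$ be the density of $\pi_\varphi*\nu$, so that $\pi_\varphi=\eps\delta_0+(1-\eps)\mathsf k_\varphi\,dt$. Solving \eqref{eq:A0} gives
\begin{equation}\label{eq:A1}
A=\pi_\varphi*\id+\mathsf k_\varphi*M.
\end{equation}

\begin{lemma}\label{lem:basic}
For every kernel $\varphi$:
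\begin{enumerate}[label=(\alph*)]
\item $\PP(A_T>U)\le Ce^{-cU}$ for all $U\ge0$;
\item $\E A_t=\int_0^t\Pi_\varphi$ and $\|A_t-\pi_\varphi*(\id+M)(t)\|_2\le C\eps$ for $t\le T$;
\item $\pi_\varphi([t,t+s])\le\Pi_\varphi(s)$ for all $s,t\ge0$;
\item $\PP(A_{t+w}-A_t\le y)\le Cy\,\Pi_\varphi(T)^{-2}w^{-4}$ for $0\le t<t+w\le T$ and $0<y\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $S\circ A$ is nondecreasing, \eqref{eq:A0} gives $A_t\le\eps t+S_{A_t}$, that is, $A_t-B_{A_t}\le t$. As $A$ is continuous, $A_T>U$ implies $B_U\ge U-T$. Bernstein's inequality concludes.

(b) By (a) and optional stopping, $M$ is a martingale with $\E M_t^2=\bar a^2\E A_t$. Take expectations in \eqref{eq:A1}, and note that $\pi_\varphi-\mathsf k_\varphi dt$ has total variation at most $2\eps$.

(c) The measure $\pi_\varphi/\eps$ is the renewal measure of a killed random walk. Apply the strong Markov property at its entrance into $[t,t+s]$.

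(d) By (c), $\Pi_\varphi(s)\ge\Pi_\varphi(T)s/(2T)$ for $s\le T$, so $\E A_w\ge\Pi_\varphi(T)w^2/(4T)$. On $\{A_w\le y\}$, \eqref{eq:A1} gives $\E A_w\le y+\sup_{u\le y}|B_u|$. Doob's inequality proves the claim for $t=0$. Given the past at time $t$, the future is a Hawkes process with baseline at least $\lambda_\infty$. Hence $A_{t+w}-A_t$ stochastically dominates $A_w$.
\end{proof}

\begin{definition}
Let $\mathcal P$ be the set of nonzero measures on $[0,\infty)$ that are vague limits of $\pi_\varphi$ along a sequence of kernels with $\eps\to0$. For $\pi\in\mathcal P$, set
\[
d(\varphi,\pi)=\eps+\|\Pi_\varphi-\Pi\|_{L^2(0,T)}.
\]
\end{definition}

Along such a sequence $d(\varphi,\pi)\to0$. By Helly's theorem, every sequence of kernels with $\eps\to0$ has a subsequence along which $\pi_\varphi$ converges vaguely. We exclude only the limit zero, for which $\E A_T\to0$.

Property (c) passes to every $\pi\in\mathcal P$, by the portmanteau inequalities applied to slightly larger intervals. It gives $\Pi(T)>0$ and $\|\Pi\|_{L^2(0,T)}\ge c$. Consequently $\Pi_\varphi(T)\ge c$ when $d(\varphi,\pi)$ is small.

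\subsection{Controlled SDE and the mixed stopping-singular problem}

Let $W$ be a Brownian motion independent of $N$, and let $\mathsf B$ and $\Gamma$ be compact subsets of Euclidean spaces. A strategy, in the filtration of $(W,N)$, consists of predictable processes $\beta$ and $\gamma$ with values in $\mathsf B$ and $\Gamma$, an adapted right-continuous nondecreasing process $\xi$ with $\xi_{0-}=0$, and a stopping time $\tau\le T$. The state starts from $X_{0-}=x$ and solves
\[
dX_t=\mu(X_t,\beta_t)dt+\sigma(X_t,\beta_t)dW_t+d\xi_t
+\int\Big[\frac{\chi(X_{t-},z,\gamma_t)}n+\frac{\upsilon(X_{t-})\zeta(z)}{\sqrt n}\Big]N(dt,dz).
\]
The term $\chi$ represents losses, whose severity is controlled by $\gamma$. The centered term $\upsilon\zeta$ is optional; it produces stochastic volatility in the limit.

Let $\Psi(t,x)=F(t,x)$ for $t<T$ and $\Psi(T,x)=G(x)$. The value $V(\varphi)$ is the supremum over strategies of
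\[
\E\Big[\Psi(\tau,X_\tau)-\int_0^\tau K(t,X_t,\beta_t,\gamma_t)dt
-\frac1n\int_0^\tau\!\!\int\kappa(t,X_{t-},z,\gamma_t)N(dt,dz)-\int_{[0,\tau]}\phi(t)d\xi_t\Big].
\]
This is the problem of \cite{AM} with rescaled jumps and with discounting absorbed into the data. Our rewards are bounded, whereas \cite{AM} allows polynomial growth. The following assumption is in force throughout.

\paragraph{Assumption (L).}
The functions $\mu,\sigma,\chi,\upsilon,K,\kappa,F,G,\phi$ are measurable, and Lipschitz in all their arguments other than $z$, uniformly in $z$. The functions $\chi(0,\cdot,\cdot),K,\kappa,F,G$ are bounded. Finally, $\min_{[0,T]}\phi>0$ and $G\ge F(T,\cdot)$.

\medskip
No ellipticity or concavity is assumed. We write $\bar\chi$ and $\bar\kappa$ for the integrals of $\chi$ and $\kappa$ against $\m(dz)$.

\section{The limit model in business time}\label{sec:limit}

In the limit, the driver is a Brownian motion $\bB=(B,\tilde B)$ with the same covariance as above. The limit clocks are those of \cite{Xu,PZ,Z}, and we claim no novelty for them or for convergence to them. We need a realization adapted to the driver, together with a coupling that respects the flow of information. We give the proofs of both.

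\subsection{Coupling and stability of clocks}

Cut business time into blocks of length $\delta\le1$. Two drivers are \emph{$\delta$-coupled} if the pairs formed by their increments on successive blocks are independent and identically distributed, and $\E|\bB^1_\delta-\bB^2_\delta|\le C\delta^2$. For a Poisson driver, a block includes all its points and marks.

\begin{lemma}\label{lem:couple}
If $\eps^{1/6}\le\delta\le1$, the Poisson and Brownian drivers can be $\delta$-coupled. Each block of either driver can be realized as a function of the corresponding block of the other and an independent uniform variable.
\end{lemma}

\begin{proof}
By Taylor's formula, the generators of the two processes $\bB$ differ on a smooth function $f$ by at most $C\eps\|D^3f\|_\infty$. Convolution semigroups do not increase $\|D^3f\|_\infty$, so the expectations of $f(\bB_\delta)$ obey the same bound. Mollifying at scale $\eps^{1/3}$ gives the bound $C\eps^{1/3}\le C\delta^2$ for all $1$-Lipschitz $f$. Kantorovich duality then couples the endpoints. Complete the blocks according to their conditional laws, and repeat independently. The last assertion is the transfer theorem \cite{Ka}.
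\end{proof}

From now on, a \emph{clock} of a driver is any right-continuous nondecreasing family $(A_t)_{t\le T}$ of its stopping times such that $A_0=0$ and $t\mapsto\E A_t$ is $1$-Lipschitz. With $M=B\circ A$, stochastic Fubini gives $\pi*M(t)=\int_{(0,t]}\Pi(t-s)dM_s$. By the It\^o isometry, for subprobability measures $\pi,\pi'$ and $t\le T$,
\begin{equation}\label{eq:change}
\|(\pi-\pi')*(\id+M)(t)\|_2\le C\|\Pi-\Pi'\|_{L^2(0,T)}.
\end{equation}

\begin{lemma}\label{lem:stab}
Let $A^1,A^2$ be clocks of $\delta$-coupled drivers. Suppose that, for some kernel $\varphi$,
\[
\sup_{t\le T}\|A^i_t-\pi_\varphi*(\id+M^i)(t)\|_2\le C\delta,\qquad i=1,2.
\]
Then $\sup_{t\le T}\E|A^1_t-A^2_t|\le C\delta^{1/3}$.
\end{lemma}

\begin{proof}
Put $f=M^1-M^2$ and $D=\pi_\varphi*f$, so that $D=(1-\eps)\nu*D+\eps f$. Multiplying by $\sgn D$, as in Kato's inequality, gives $|D|\le(1-\eps)\nu*|D|+\eps f\sgn D$. By iteration,
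\[
|D|\le\pi_\varphi*(f\sgn D).
\]
Since $\|A^1_t-A^2_t-D_t\|_2\le C\delta$, it suffices to prove $\E[f_t\sgn D_t]\le C\delta^{1/3}$ for each $t\le T$.

The times $\tau_i=\delta\lceil A^i_t/\delta\rceil$ are stopping times of the filtration generated by the pairs of blocks. Let $R=B^2_{\tau_1}-B^2_{\tau_2}$. Wald's identity gives $\E|B^1_{\tau_1}-B^2_{\tau_1}|\le C\delta^2\E[\tau_1/\delta]\le C\delta$. Optional stopping in the filtration of driver $i$ gives $\|B^i_{\tau_i}-M^i_t\|_2\le C\sqrt\delta$. Hence
\begin{equation}\label{eq:round}
\E|f_t-R|\le C\sqrt\delta,\qquad \E R^2=\bar a^2\,\E|\tau_1-\tau_2|\le C.
\end{equation}
Optional stopping in the block filtration gives
\[
\E[R\sgn(\tau_1-\tau_2)]=\E[B^2_{\tau_1\vee\tau_2}-B^2_{\tau_1\wedge\tau_2}]=0.
\]
The variable $e=D_t-(\tau_1-\tau_2)$ satisfies $\|e\|_2\le C\delta$. If $\sgn D_t\ne\sgn(\tau_1-\tau_2)$, then $|\tau_1-\tau_2|\le|e|$. For every $y>0$, therefore,
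\[
\E[R\sgn D_t]\le2\E\big[|R|;\,|\tau_1-\tau_2|\le y\big]+2\E\big[|R|;\,|e|>y\big]\le C\sqrt y+C\delta/y.
\]
The first term was bounded by Doob's inequality for the random walk restarted at $\tau_1\wedge\tau_2$, and the second by the Cauchy--Schwarz inequality. Take $y=\delta^{2/3}$.
\end{proof}

\subsection{The limit clock and its inverse}

\begin{proposition}\label{prop:clock}
For $\pi\in\mathcal P$, the Brownian driver has a unique clock $A$ such that
\begin{equation}\label{eq:clock}
A_t=\int_{[0,t]}\big(t-s+B_{A_{t-s}}\big)\pi(ds)\quad\text{a.s., for each }t\le T.
\end{equation}
It satisfies $\E A_t=\int_0^t\Pi$, and parts (a) and (d) of Lemma \ref{lem:basic} with $\Pi$ in place of $\Pi_\varphi$. If $d(\varphi,\pi)\le\delta^6$ and the drivers are $\delta$-coupled, the Hawkes clock $A^\varphi$ satisfies
\begin{equation}\label{eq:close}
\sup_{t\le T}\E|A^\varphi_t-A_t|\le C\delta^{1/3}.
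\end{equation}
\end{proposition}

\begin{proof}
Let $\delta_k=2^{-k}$ and choose kernels with $d(\varphi_k,\pi)\le\delta_k^6$. Build their drivers from one Brownian driver $\bB$ by $\delta_k$-couplings, using independent families of uniform variables. For $l>k$, drivers $k$ and $l$ are $\delta_k$-coupled. By Lemma \ref{lem:basic}(b) and \eqref{eq:change}, Lemma \ref{lem:stab} applies with the kernel $\varphi_k$. Thus $A^k_t$ converges in $L^1$, uniformly in $t$. The limit is nondecreasing in $t$ and has the continuous mean $\int_0^t\Pi$, so it has a right-continuous version $A$. The bounds (a) and (d) pass to the limit.

We check that $A_t$ is a stopping time. It is a function of $\bB$ and the uniform families of even index, and also of $\bB$ and those of odd index. Hence it is a function of $\bB$. The variable $\E[A^k_t\wedge u\mid\bB]$ depends only on $\bB$ up to time $u+\delta_k$, and converges to $A_t\wedge u$. Right-continuity of the Brownian filtration gives the claim.

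The estimates \eqref{eq:round} hold for any clocks of coupled drivers. They show that $\sup_t\E|M^k_t-M_t|\to0$. Together with Lemma \ref{lem:basic}(b) and \eqref{eq:change}, this proves \eqref{eq:clock}. Uniqueness follows from Lemma \ref{lem:stab} with identical drivers, the kernel $\varphi_k$, and $k\to\infty$. The same lemma with the kernel $\varphi$ gives \eqref{eq:close}.
\end{proof}

By (d), the limit clock is strictly increasing, although it may jump. Continuity of its mean gives $A_{T-}=A_T$ a.s. For both Hawkes and limit clocks, define
\[
\theta_u=\inf\{t\le T:A_t\ge u\}\wedge T,\qquad u\ge0.
\]
This process is continuous and adapted to the driver. It satisfies $\theta_{A_t}=t$, and $\theta_u<T$ if and only if $u<A_T$. A jump of $A$ is an interval on which $\theta$ is constant. We write $\lfloor u\rfloor_\delta=\delta\lfloor u/\delta\rfloor$.

\begin{lemma}\label{lem:inverse}
Suppose that $\delta=d(\varphi,\pi)^{1/6}$ is small. Let $A^1,A^2$ be the Hawkes and limit clocks, in either order, with $\delta$-coupled drivers. The moduli $\omega_i(y)=\sup_u(\theta^i_{u+y}-\theta^i_u)$ satisfy
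\begin{equation}\label{eq:mod}
\PP\big(\omega_i(y)>Cy^{1/6}\big)\le Cy^{1/6},\qquad 0<y\le1.
\end{equation}
Moreover, with $\eta=\delta^{1/40}$, the following hold with probability at least $1-C\eta$:
\begin{equation}\label{eq:good}
\sup_u|\theta^1_u-\theta^2_u|\le\eta,\qquad
\sup_u|\theta^1_{\lfloor u\rfloor_\delta}-\theta^2_u|\le\eta,\qquad
|A^1_T-A^2_T|\le\eta.
\end{equation}
\end{lemma}

\begin{proof}
Take a regular grid $(t_k)$ of $[0,T]$ with mesh $w$ of order $y^{1/6}$. By (d), all increments of $A^i$ on this grid exceed $y$, except with probability $Cy/w^5\le Cy^{1/6}$. In that case $\omega_i(y)\le2w$, which proves \eqref{eq:mod}.

Now let $y=\delta^{1/6}$. By \eqref{eq:close}, $\max_k|A^1_{t_k}-A^2_{t_k}|\le y$ except with probability $C\delta^{1/3}/(wy)\le C\eta$. On this event, $\theta^1_u\in[t_k,t_{k+1})$ implies $u\le A^2_{t_{k+1}}+y$, and so $\theta^2_u\le\theta^1_u+w+\omega_2(y)$. This inequality is trivial if $\theta^1_u=T$, and the indices can be exchanged. By \eqref{eq:mod}, the three quantities in \eqref{eq:good} are at most $C\delta^{1/36}\le\eta$, with the required probability.
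\end{proof}

\subsection{Time rescaling of the control problem}

A \emph{model} is a Poisson or Brownian driver, its clock $A$, and an independent Brownian motion $W$. Let $(\mathcal G_u)$ be generated by the driver and $W\circ\theta$. In this filtration the driver has independent increments, and $W\circ\theta$ is a continuous martingale with bracket $\theta$.

Strategies $(\beta,\gamma,\xi,\tau)$ are defined as before, now relative to $(\mathcal G_u)$ and with $\tau\le A_T$. The state and the reward are
\begin{align}
dX_u&=\mu(X_u,\beta_u)d\theta_u+\sigma(X_u,\beta_u)dW_{\theta_u}+\bar\chi(X_u,\gamma_u)du+\upsilon(X_{u-})d\tilde B_u+d\xi_u+d\mathcal M_u,\label{eq:state}\\
J&=\E\Big[\Psi(\theta_\tau,X_\tau)-\int_0^\tau K(\theta_u,X_u,\beta_u,\gamma_u)d\theta_u-\int_0^\tau\bar\kappa(\theta_u,X_u,\gamma_u)du-\int_{[0,\tau]}\phi(\theta_u)d\xi_u\Big].\label{eq:reward}
\end{align}
Here $d\mathcal M_u=n^{-1}\int\chi(X_{u-},z,\gamma_u)\tilde P(du,dz)$ in a Hawkes model, and $\mathcal M=0$ in a Brownian model. A Hawkes clock is continuous and strictly increasing. In that case \eqref{eq:state}--\eqref{eq:reward} is the original problem after a change of time, and $\sup J=V(\varphi)$.

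\begin{definition}
For $\pi\in\mathcal P$, the limit value $V^*(\pi)$ is $\sup J$ in the Brownian model with the clock \eqref{eq:clock}.
\end{definition}

We record the form of Gronwall's lemma that we use. Let $\Theta_u=\theta_u+u$, $U\ge1$ and $Q=e^U$, and write $Y^*_u=\sup_{v\le u}|Y_v|$. Suppose that $Y_0=0$, that the drift of $Y$ is bounded by $C(Y^*_-+H)d\Theta$, and that its martingale part has predictable bracket bounded by $C(Y^*_-+H)^2d\Theta$. Then
\begin{equation}\label{eq:gr}
\E(Y^*_{U+1})^2\le CQ^C\,\E\int_0^{U+1}H^2d\Theta.
\end{equation}
Indeed, cut $[0,U+1]$ where $\Theta$ crosses the multiples of a small constant. There are at most $CU$ pieces. After localization, the Doob and Cauchy--Schwarz inequalities show that each piece multiplies $\E(Y^*)^2$ by at most $C$ and adds at most $C\,\E\int H^2d\Theta$.

Two consequences hold for strategies with $\xi\le Q$. First,
\begin{equation}\label{eq:mom}
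\E(X^*_{U+1})^2\le CQ^C.
\end{equation}
Second, if $X'$ is obtained by replacing $(\beta,\gamma)$ with $(\beta',\gamma')$, then
\begin{equation}\label{eq:ctrl}
\E\sup_{u\le U+1}|X_u-X'_u|^2\le CQ^C\,\E\int_0^{U+1}\big(|\beta-\beta'|^2d\theta+|\gamma-\gamma'|^2du\big).
\end{equation}

\section{Convergence of the value functions}\label{sec:cv}
\subsection{Transfer of strategies}

We first suppose that protection is paid per event, through $\kappa$.

\begin{theorem}[Convergence of the value]\label{thm:main}
Assume \textbf{(L)}, and that $K(t,x,b,g)$ does not depend on $g$. For every $\pi\in\mathcal P$ and every kernel $\varphi$,
\[
|V(\varphi)-V^*(\pi)|\le C\,d(\varphi,\pi)^{c}.
\]
The constants do not depend on $\varphi$, and depend on $\pi$ only through a positive lower bound for $\Pi(T)$.
\end{theorem}

\begin{proof}
Apart from injection costs, the reward is bounded by $C(1+A_T)$. The values are therefore bounded, and we may assume that $\delta=d(\varphi,\pi)^{1/6}$ is small. Let models 1 and 2 be the Hawkes and limit models, in either order, with values $V^1$ and $V^2$. We prove that, for $U\ge1$ and $Q=e^U$,
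\begin{equation}\label{eq:goal}
V^2\ge V^1-CQ^{-c}-CQ^C\delta^c.
\end{equation}
Taking for $Q$ a small negative power of $\delta$ then proves the theorem. We $\delta$-couple the drivers, building driver 1 from driver 2 and independent uniform variables. Let $\eta=\delta^{1/40}$.

\paragraph{Step 1: a simple nearly optimal strategy in model 1.}
Start with a $Q^{-1}$-optimal strategy. Since $\min\phi>0$, it satisfies $\E\xi_\tau\le C$. Replace $\tau$ by $\tau\wedge U$ and $\xi$ by $\xi_{\cdot\wedge\tau\wedge U}\wedge Q$. This does not increase the injection cost. It changes the rest of the reward only on $\{A_T>U\}\cup\{\xi_\tau>Q\}$. By Lemma \ref{lem:basic}(a) and the Cauchy--Schwarz inequality, the loss is at most $CQ^{-c}$.

By \eqref{eq:ctrl}, at a further loss of $C/Q$ we may project $\beta$ and $\gamma$ on finite sets with at most $CQ^C$ elements. The process $t\mapsto\beta_{A_t}$ is progressively measurable for $(\mathcal G_{A_t})$. It is thus a limit in $L^2(dt\otimes\PP)$ of adapted step processes with values in the same finite set.

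Using \eqref{eq:ctrl} again, we obtain a $CQ^{-c}$-optimal strategy with $\tau^1\le U$, with $\xi^1\le Q$ constant after $\tau^1$, and with
\[
\beta^1_u=b_k\quad\text{when }\theta^1_u\in(k\Delta,(k+1)\Delta],\qquad k\ge0.
\]
Here $\Delta=\eta/L$ for an integer $L\ge1$, and $b_k$ is determined by driver 1 up to $A^1_{k\Delta}$ and by $W^1$ up to $k\Delta$. No estimate below depends on $L$. We put $b_k=b_0$ for $k<0$.

\paragraph{Step 2: coupling the calendar Brownian motions.}
Take Brownian motions $W^{(b)}$, one for each of the finitely many actions $b$, and one more, $W^\circ$. They are independent of each other and of all previous variables. Cut every Brownian path into consecutive increments of duration $\Delta$, called pieces. Define $W^1$ and $W^2$ recursively as follows.
\begin{itemize}
\item Piece $k$ of $W^1$ is the first piece of $W^{(b_k)}$ not yet used by $W^1$.
\item The first $2L$ pieces of $W^2$ are those of $W^\circ$. For $k\ge2L$, piece $k$ of $W^2$ is the first piece of $W^{(b_{k-2L})}$ after time $4\eta$ not yet used by $W^2$.
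\end{itemize}
The \emph{seed} consists of the uniform variables and of the paths $W^{(b)}$ on $[0,4\eta]$.

Given the drivers, each piece of $W^1$ is a fresh piece, selected on the basis of pieces already read. So $W^1$ is a Brownian motion independent of the drivers. For $W^2$, the selection $b_{k-2L}$ depends only on the drivers and on the first $\#\{j<k-2L:b_j=b\}$ pieces of each $W^{(b)}$. These lie in the seed or have already been read by $W^2$. Thus $W^2$ is a Brownian motion, and driver 2, $W^2$ and the seed are independent.

Enlarge the filtration of model 2 by the seed, and define the stopping time
\[
\rho=\inf\{u:|\theta^1_{\lfloor u\rfloor_\delta}-\theta^2_u|>\eta\}.
\]
We claim that \emph{at any time $u<\rho$, controller 2 knows the history of model 1 up to $\lfloor u\rfloor_\delta$.}

For the driver this is Lemma \ref{lem:couple}. For $W^1$, let $\theta^2_u\in[k\Delta,(k+1)\Delta)$ and consider a piece $i$ with $i\Delta<\theta^1_{\lfloor u\rfloor_\delta}$. Then $i\le k+L$. By induction the earlier pieces are known, and so are $b_0,\dots,b_i$. If the action $b_i$ occurs at most $4L$ times in this list, piece $i$ lies in the seed. Otherwise, let $j$ be the index of the occurrence of $b_i$ that comes $4L$ occurrences before $i$. Then piece $i$ of $W^1$ is piece $j+2L$ of $W^2$. Since $j+2L\le i-2L<k$, it has been observed. This proves the claim.

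\paragraph{Step 3: the imitating strategy.}
Let $h$ be $\eta^{1/8}$ rounded up to a multiple of $\delta$, and let $u_j=jh$. Before $\rho$, set
\[
\beta^2_u=b_{k-2L}\ \text{ if }\theta^2_u\in(k\Delta,(k+1)\Delta],\qquad
\gamma^2_u=\gamma^1_{(u-\delta)^+},\qquad
\xi^2_u=\xi^1_{u_j}\ \text{ if }u\in[u_j,u_{j+1}).
\]
After $\rho$, use fixed actions and inject nothing. These controls are admissible by Step 2. For $\beta^2$, note that $\theta^1_{\lfloor u\rfloor_\delta}\ge\theta^2_u-\eta>(k-2L)\Delta$, so that $b_{k-2L}$ is known. Let $X^2$ be the resulting state on $[0,U+1]$.

Let $\tau'$ be the first grid point $u_j\ge\tau^1$ if $\tau^1<A^1_T$, and $\tau'=\infty$ otherwise. Controller 2 stops at
\[
\tau^2=\tau'\wedge A^2_T\wedge\rho\wedge(U+1).
\]
If $\tau^2=A^2_T$, she adds a last injection, the smallest $y\ge0$ maximizing $G(X^2_{\tau^2}+y)-\phi(T)y$. This amount is bounded by $C$. Conditionally on the seed, we have defined a strategy of model 2. Its expected reward is therefore at most $V^2$.

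\paragraph{Step 4: comparison of the states.}
Call an event \emph{negligible} if its probability is at most $CQ^{-2}+CQ^C\delta^c$. Call a random variable \emph{small} if it is bounded by $CQ^C\delta^c$ outside a negligible event. All times below lie in $[0,U+1]$. Outside a negligible event, \eqref{eq:good} holds, $\rho=\infty$ and, by \eqref{eq:mom}, $|X^1|$ and $|X^2|$ stay below $Q^{C_0}$ for a suitable constant $C_0$.

Let $R^i=\int Kd\theta^i+\int\bar\kappa\,du$ be the accumulated running cost, and let $\bX^i=(\theta^i,X^i,R^i)$. Let $Z^i$ be the vector formed by $\tilde B^i$ and, for all actions $b$ and $g$ in the finite sets, by
\[
\int_0^\cdot\one_{\beta^i=b}\,d\theta^i,\qquad
\int_0^\cdot\one_{\beta^i=b}\,dW^i_{\theta^i},\qquad
\int_0^\cdot\one_{\gamma^i=g}\,du.
\]
Because $K$ does not depend on $g$, there is a matrix $f$ with Lipschitz entries, the same for both models, such that
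\begin{equation}\label{eq:vec}
d\bX^i=f(\bX^i_-)dZ^i+\mathbf e\,(d\xi^i+d\mathcal M^i),\qquad\mathbf e=(0,1,0).
\end{equation}

\emph{The integrators are close.} Outside a negligible event,
\begin{equation}\label{eq:Z}
\max_j|Z^1_{u_j}-Z^2_{u_j}|\le CQ^C\eta^{1/3}.
\end{equation}
For $\tilde B$, this follows from $\E\max_j|\tilde B^1_{u_j}-\tilde B^2_{u_j}|\le CU\delta$. The occupation times differ by at most $C\eta$ on the event \eqref{eq:good}. For the stochastic integrals, let $O^b(t)$ be the calendar time spent by model 1 in action $b$ up to $t$. On the same event the two integrals equal
\[
W^{(b)}\big(O^b(\theta^1_u)\big)
\quad\text{and}\quad
\one_{b=b_0}W^\circ(\theta^2_u\wedge2\eta)+W^{(b)}\big(4\eta+O^b(\theta^2_u-2\eta)\big)-W^{(b)}(4\eta).
\]
Their difference is a sum of three Brownian increments over intervals of length at most $7\eta$. The Brownian modulus of continuity and a union bound over $b$ give \eqref{eq:Z}.

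\emph{The coefficients can be frozen.} Let $o_i$ be the largest oscillation of $\bX^i-\mathbf e\xi^i$ over a grid interval. Define $r^i_j$ by
\[
\bX^i_{u_j}=(0,x,0)+\mathbf e\,\xi^i_{u_j}+\sum_{l<j}f(\bX^i_{u_l})\Delta_lZ^i+r^i_j,
\qquad\Delta_lZ^i=Z^i_{u_{l+1}}-Z^i_{u_l}.
\]
We show that $o_i$ and $\max_j|r^i_j|$ are small, working in the filtration of model $i$. Stop all processes when $|X^i|$ exceeds $Q^{C_0}$, or when $\theta^i$ has increased by more than $Ch^{1/6}$ since the last grid point. By \eqref{eq:mod}, this happens only on a negligible event.

For the stopped processes the coefficients are bounded by $CQ^C$, and the jumps of $X^i-\xi^i$ by $CQ^C\eps$. The fourth-moment Burkholder--Davis--Gundy inequality, summed over grid intervals, gives
\[
\E o_i^4\le CQ^C\,\E\sum_l\big[(\Delta_l\Theta^i)^2+\eps^2h\big]\le CQ^Ch^{1/6}.
\]
For $v\in(u_l,u_{l+1}]$ we have $|\bX^i_{v-}-\bX^i_{u_l}|\le o_i+\Delta_l\xi^i$. Also $\sum_l(\Delta_l\xi^i)^2\le Q^2$. Hence
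\[
\sum_l\int_{u_l}^{u_{l+1}}|\bX^i_{v-}-\bX^i_{u_l}|^2d\Theta^i_v\le CUo_i^2+CQ^2h^{1/6}.
\]
Finally $\E\sup|\mathcal M^i|^2\le CQ^C\eps^2$. The Doob and Cauchy--Schwarz inequalities now give $\E\max_j|r^i_j|^2\le CQ^Ch^{1/12}$ for the stopped processes. Both variables are therefore small.

\emph{The states are close.} For $u_j<\rho$ we have $\xi^1_{u_j}=\xi^2_{u_j}$, and so $\bX^1_{u_j}-\bX^2_{u_j}=I_{u_j}+r_j$, where
\begin{align*}
I_u&=\sum_l\one_{u_l<\rho}\big(f(\bX^1_{u_l})-f(\bX^2_{u_l})\big)\big(Z^2_{u\wedge u_{l+1}}-Z^2_{u\wedge u_l}\big),\\
r_j&=r^1_j-r^2_j+\sum_{l<j}f(\bX^1_{u_l})(\Delta_lZ^1-\Delta_lZ^2).
\end{align*}
By \eqref{eq:Z}, the last sum is at most $CQ^C\eta^{1/3}/h$ outside a negligible event. Thus $\max_j|r_j|\le\bar r:=CQ^C\delta^c$ outside a negligible event.

By Step 2, controller 2 knows $\bX^1_{u_l}$ at time $u_l<\rho$. So $I$ is a stochastic integral in her filtration, and $r_j=\bX^1_{u_j}-\bX^2_{u_j}-I_{u_j}$ is adapted to it. Stop $I$ at the first grid point with $|r_j|>\bar r$. The stopped process satisfies the hypotheses of \eqref{eq:gr} with $H=\bar r$. The constants do not depend on the number of actions, since only one $b$ and one $g$ are active at a time. It follows that $\max_j|\bX^1_{u_j}-\bX^2_{u_j}|$ is small.

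\paragraph{Step 5: comparison of the rewards.}
We work outside a negligible event. By \eqref{eq:good} and $\eta\le h$, we have $|\tau^1-\tau^2|\le h$. By Step 4, the vectors $\bX^i-\mathbf e\xi^i$, evaluated at the respective times $\tau^i$, differ by a small amount. In particular this holds for the calendar times and the running costs.

Let $u_j$ be the last grid point not exceeding $\tau^2$, and let $y_0=\xi^1_{\tau^1}-\xi^1_{u_j}$. Then $y_0\ge0$, because $\xi^1$ is constant after $\tau^1$. Up to small errors,
\[
X^1_{\tau^1}=X^2_{\tau^2}+y_0,\qquad
\int_{[0,\tau^1]}\phi(\theta^1)d\xi^1=\int_{[0,\tau^2]}\phi(\theta^2)d\xi^2+\phi(\theta^2_{\tau^2})y_0.
\]
The second relation uses $\xi^1\le Q$, the Lipschitz property of $\phi$, \eqref{eq:mod} and \eqref{eq:good}.

If $\tau^2<A^2_T$, then $\tau^2=\tau'$, $y_0=0$, and both controllers receive $F$. If $\tau^2=A^2_T$, the last injection secures at least $G(X^2_{\tau^2}+y_0)-\phi(T)y_0$. In this case $T-\theta^1_{\tau^1}$ is small, and $G\ge F(T,\cdot)$. In both cases the reward of controller 2 is at least that of controller 1, minus a small amount.

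On the negligible event both rewards are bounded by $CQ$. Taking expectations proves \eqref{eq:goal}.
\end{proof}

\subsection{The cost of protection}

We now let $K$ depend on $g$, as in \cite{AM}. Protection is then paid in calendar time but acts in business time. What matters is whether the events concentrate on a set of small Lebesgue measure. The next lemma uses the Riccati equation of the Hawkes process, in the spirit of \cite{Xu,PZ}.

\begin{lemma}\label{lem:sing}
Suppose that $\eps\to0$ and $\pi_\varphi\to\pi\in\mathcal P$ vaguely, where $\pi$ has no locally square-integrable density. Then, with $w=\sqrt\eps$, we have $(A_t-A_{t-w})/w\to0$ in probability for each $t\le T$.
\end{lemma}

\begin{proof}
Let $f=w^{-1}\one_{[0,w]}$. In the cluster representation \cite{HO}, an immigrant with mark $z$ starts an independent Hawkes process with baseline $\varrho(z)\varphi$. The exponential formula for Poisson measures gives
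\[
\E\exp\Big(-\frac{A_t-A_{t-w}}w\Big)=\exp\Big(-\int_0^t\psi\Big),\qquad
\psi=\eps f+\eps n\int\big(1-e^{-\varrho(z)y}\big)\m(dz),
\]
where $\psi\ge0$ and $y=an^{-1/2}\,\nu*\psi$. Put $\mathsf q=n\int(e^{-\varrho y}-1+\varrho y)d\m\ge0$. Then
\[
\psi=(1-\eps)\nu*\psi+\eps(f-\mathsf q),\qquad\text{that is,}\qquad\psi=\pi_\varphi*(f-\mathsf q).
\]
In particular $\psi\le1/w$. So $y\le C\sqrt\eps$, and $\mathsf q\ge c(\nu*\psi)^2$. Since $\psi\ge0$, taking Laplace transforms gives $\int e^{-t}\mathsf q\,dt\le\int e^{-t}f\,dt\le1$. Hence $\nu*\psi$ is bounded in $L^2(e^{-t}dt)$, and $\psi-(1-\eps)\nu*\psi\to0$ in $L^1(e^{-t}dt)$.

Every subsequence thus has a further subsequence along which $\psi\,dt\to v\,dt$ and $\mathsf q\,dt\to\omega$ vaguely on $[0,\infty)$. Here $v$ is locally square-integrable and $\int e^{-t}d\omega\le1$. Convolution on $[0,\infty)$ is vaguely continuous, so
\[
v\,dt=\pi-\pi*\omega.
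\]
Write $\omega=(1-c_0)\delta_0+\omega'$ with $\omega'(\{0\})=0$, and suppose that $c_0>0$. The Laplace transform of $\omega'$ is eventually smaller than $c_0$. Therefore $\sum_j(\omega'/c_0)^{*j}$ is locally finite, and $\pi$ has the density $c_0^{-1}\sum_j(\omega'/c_0)^{*j}*v$. This density is locally square-integrable, contrary to the hypothesis.

So $c_0=0$, and the bound $\int e^{-t}d\omega\le1$ forces $\omega=\delta_0$. Then $v=0$ and $\int_0^t\psi\to0$.
\end{proof}

\begin{theorem}[Cost of protection]\label{thm:prot}
Assume \textbf{(L)}. Consider a sequence of kernels with $\eps\to0$ and $\pi_\varphi\to\pi\in\mathcal P$ vaguely.
\begin{enumerate}[label=(\roman*)]
\item If $\pi$ has no locally square-integrable density, then $V(\varphi)$ converges to the value $V^*(\pi)$ computed with the running cost
\[
K_{\min}(t,x,b)=\min_{g\in\Gamma}K(t,x,b,g).
\]
\item If $\pi$ has a density $\mathsf k$ and $\mathsf k_\varphi\to\mathsf k$ in $L^2(0,T)$, then $V(\varphi)\to V^*(\pi)$, computed with $K$.
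\end{enumerate}
\end{theorem}

\begin{proof}
(i) Theorem \ref{thm:main} applies to $K_{\min}$. Since $K\ge K_{\min}$, it gives the upper bound.

For the lower bound, fix $y>0$ and let $w=\sqrt\eps$. Consider the predictable set of quiet times
\[
\mathcal E=\{t\le T:A_t-A_{t-w}\le yw\}.
\]
In an interval of length $w$, the $dA$-measure of $\mathcal E$ is at most $yw$, as one sees by considering the last point of $\mathcal E$ in that interval. So $\mathcal E$ occupies at most $y(T+1)$ units of business time. By Lemma \ref{lem:sing}, the expected Lebesgue measure of $[0,T]\setminus\mathcal E$ tends to zero.

Take a $CQ^{-c}$-optimal Hawkes strategy for $K_{\min}$ with $\tau\le U$ and $\xi\le Q$, as in Step 1 above. Let $X$ be its state. On $\mathcal E$, replace $\gamma_t$ by a measurable minimizer of $K(t,X_{t-},\beta_t,\cdot)$, and keep the other control processes. By \eqref{eq:ctrl}, the state changes by at most $CQ^C\sqrt y$ in $L^2$. The reward of the new strategy for $K$ is thus at least that of the old one for $K_{\min}$, minus $CQ^C\sqrt y+o(1)$. Let $\eps\to0$, then $y\to0$, then $Q\to\infty$.

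(ii) By \eqref{eq:A1}, \eqref{eq:clock} and stochastic Fubini, all the clocks are absolutely continuous. Their densities are
\[
\dot A_t=\Pi(t)+\int_0^t\mathsf k(t-s)dM_s,
\]
with $\Pi_\varphi$ and $\mathsf k_\varphi$ in the Hawkes case. By the It\^o isometry and the $L^2$ convergence of $\mathsf k_\varphi$, these densities are bounded in $L^2(dt\otimes\PP)$, and $\E\int_0^T|\dot A_t-\dot A_{t-w}|^2dt\to0$ as $w\to0$, uniformly along the sequence. Compare each density with $(A_t-A_{t-w})/w$ and use \eqref{eq:close}. In the notation of the previous proof, we obtain
\[
\Lambda:=\int_0^T|\dot A^1_{t-2\eta}-\dot A^2_t|\,dt+\sup_{t\le T}(A^1_t-A^1_{t-3\eta})\longrightarrow0\quad\text{in }L^1.
\]

We repeat the proof of Theorem \ref{thm:main}, treating the pair $(\beta,\gamma)$ as $\beta$ was treated there. After the horizon $A^i_T$, both models use the same fixed action $g$. Step 1 remains valid because $du=\dot A_t\,dt$ on $[0,A_T]$, so that calendar step processes also approximate $\gamma$ in $L^2(du\otimes\PP)$. Steps 2 and 3 are unchanged for the pair. The representation \eqref{eq:vec} holds once $Z$ contains the calendar occupation times of the pairs $(b,g)$.

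The only new estimate concerns the business occupation times of $\gamma$. Before the horizon they equal $\int_0^{\theta^i_u}\one_{\gamma^i=g}\,\dot A^i_t\,dt$, and $\gamma^2$ is $\gamma^1$ delayed by $2\eta$ in calendar time. On the event \eqref{eq:good} they therefore differ by at most $C(\Lambda+\eta)$, whatever the strategy.

Choose $h\to0$ so slowly that $h\ge\eta^{1/8}$ and $\E\Lambda/h\to0$. For fixed $Q$, the errors in Steps 4 and 5 then tend to zero in probability, outside an event of probability $CQ^{-2}$. Thus $V^2\ge V^1-CQ^{-c}-o(1)$, for both orders of the models. Let $Q\to\infty$.
\end{proof}

\begin{remark}
When $K$ depends on $g$, one case is not covered: $\pi$ has a locally square-integrable density, but the resolvents do not converge to it in $L^2$. Theorem \ref{thm:main} has no such exception.
\end{remark}

\subsection{Comparison with the control problem of the weak limit}

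One may instead pass to the limit in the noise first and optimize afterwards. Let $(\mathcal F_t)$ be generated by $(W,A,\bB\circ A)$, where $A$ is the limit clock. For strategies relative to $(\mathcal F_t)$, let
\[
dX_t=\mu(X_t,\beta_t)dt+\sigma(X_t,\beta_t)dW_t+\bar\chi(X_{t-},\gamma_t)dA_t+\upsilon(X_{t-})d\tilde B_{A_t}+d\xi_t.
\]
The reward is that of Section \ref{sec:model}, with the cost of events replaced by $\int_0^\tau\bar\kappa(t,X_{t-},\gamma_t)dA_t$. Denote the value of this calendar problem by $\Vc(\pi)$.

\begin{theorem}[Exchange of limit and optimization]\label{thm:dich}
For $\pi\in\mathcal P$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\pi(\{0\})=0$;
\item the limit clock is almost surely continuous;
\item $V^*(\pi)=\Vc(\pi)$ for all data satisfying \textbf{(L)}.
\end{enumerate}
If they fail, then $V^*(\pi)>\Vc(\pi)$ for some data with $K=0$, to which Theorem \ref{thm:main} applies.
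\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Property (c) of Lemma \ref{lem:basic} gives $\pi(\{t\})\le\pi(\{0\})$, so $\pi$ has no atoms. The paths of $M$ are bounded and have countably many discontinuities. By dominated convergence, the right-hand side of \eqref{eq:clock} is continuous in $t$.

(ii)$\Rightarrow$(i). We have $A_t=\E A_t+\int_{(0,t]}\Pi(t-v)dM_v$. Conditioning at time $s<t$ gives
\[
\E(A_t-A_s)^2\ge\E\Big(\int_{(s,t]}\Pi(t-v)dM_v\Big)^2\ge\bar a^2\pi(\{0\})^2\,\E[A_t-A_s].
\]
Sum over a partition of $[0,T]$ whose mesh tends to zero. If $A$ is continuous, the sum of the squared increments tends to zero and is dominated by $A_T^2$. Since $\E A_T>0$, we get $\pi(\{0\})=0$.

(ii)$\Rightarrow$(iii). The maps $A$ and $\theta$ are inverse homeomorphisms between $[0,T]$ and $[0,A_T]$. We have $\mathcal F_t\subset\mathcal G_{A_t}$. Conversely, each $\theta_u$ is an $(\mathcal F_t)$-stopping time, and both $W_{\theta_u}$ and $\bB_{u\wedge A_T}=(\bB\circ A)_{\theta_u}$ are $\mathcal F_{\theta_u}$-measurable. The two time changes therefore carry strategies to strategies. Being continuous, they preserve the state equation and the reward.

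(iii)$\Rightarrow$(ii). Suppose that $A$ jumps with positive probability. Then, for some $0<\eta_0<u_0$, it jumps over the interval $(u_0-\eta_0,u_0+\eta_0)$ with probability $p_0>0$. We may choose $u_0$ with $\PP(A_T=u_0)=0$. For $0<\eta\le\eta_0$, take $x=0$, $\chi=-1$, $\mu=\sigma=\upsilon=K=\kappa=0$, and
\[
F(t,x)=G(x)=\big(1-|x+u_0|/\eta\big)^+,\qquad\phi=1/\eta.
\]
In business time, the rule $\tau=u_0\wedge A_T$ gives $V^*(\pi)\ge\PP(A_T>u_0)$. An injection never gains more than it costs. So in calendar time the reward is at most the indicator that $A$ visits $(u_0-\eta,u_0+\eta)$. Hence $\Vc(\pi)\le\PP(A_T>u_0-\eta)-p_0$, which is smaller than $V^*(\pi)$ for small $\eta$.
\end{proof}

\section{Application to project management under cyber risk}\label{sec:app}
\subsection{Kernels of fixed shape}

Let $\nu_1$ be a square-integrable probability density on $\R_+$. Suppose either that it has a finite mean, and set $\alpha=1$, or that $\int_t^\infty\nu_1$ is asymptotic to a positive multiple of $t^{-\alpha}$ with $\alpha\in(0,1)$. In both cases its Laplace transform satisfies $1-\hat\nu_1(s)\sim c_1s^\alpha$ as $s\to0$ along the positive and imaginary axes, for some $c_1>0$. Consider
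\[
\varphi(t)=(1-\eps)\,q\,\nu_1(qt),\qquad\eps\to0,\qquad\frac{c_1}{\eps q^\alpha}\to\ell\in[0,\infty).
\]
The parameter $q$ is the speed of contagion. Let $\pi_{\alpha,\ell}$ be the measure with Laplace transform $1/(1+\ell s^\alpha)$.

\begin{corollary}\label{cor:shape}
Assume \textbf{(L)}, with $K$ allowed to depend on $g$. For these kernels, $V(\varphi)$ converges to:
\begin{enumerate}[label=(\alph*)]
\item $\Vc(\pi_{\alpha,\ell})$ with running cost $K$, if $\ell>0$ and $\alpha>1/2$;
\item $\Vc(\pi_{\alpha,\ell})$ with running cost $K_{\min}$, if $\ell>0$ and $\alpha\le1/2$;
\item $V^*(\delta_0)$ with running cost $K_{\min}$, if $\ell=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The Laplace transform of $\pi_\varphi$ is $\eps/(1-(1-\eps)\hat\nu_1(s/q))$, which tends to $1/(1+\ell s^\alpha)$. For $\ell=0$ the limit is $\delta_0$, and (c) follows from Theorem \ref{thm:prot}(i).

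For $\ell>0$, the Tauberian theorem shows that $\pi_{\alpha,\ell}([0,t])$ is of order $t^\alpha$ as $t\to0$. There is no atom at zero, so $V^*=\Vc$. A locally square-integrable density would give $o(\sqrt t)$ instead, which is impossible if $\alpha\le1/2$. This proves (b).

For (a), use $|1-(1-\eps)z|\ge|1-z|/2$ for complex $|z|\le1$, and $|1-\hat\nu_1(iy)|\ge c(|y|^\alpha\wedge1)$ for real $y$. The Fourier transform of $\mathsf k_\varphi$ is then bounded by $C(1\wedge|y|^{-\alpha})$ for $|y|\le q$. For $|y|>q$ it is bounded by $C\eps|\hat\nu_1(iy/q)|$, whose squared $L^2$ norm is $O(\eps^2q)=O(\eps^{2-1/\alpha})$. Here the constants may depend on $\nu_1$ and $\ell$. For $\alpha>1/2$, dominated convergence and Plancherel's theorem give $L^2$ convergence, and Theorem \ref{thm:prot}(ii) applies.
\end{proof}

If $\nu_1$ is a sum of exponentials, as in \cite{AM}, then $\alpha=1$ and $c_1$ is its mean. The values therefore have the same limit as those for a single exponential with the same branching ratio and mean delay. In this scaling, one intensity coordinate is enough to approximate the value.

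\subsection{Shutting down a plant during a cascade}

Let $\pi=\delta_0$. By uniqueness in Proposition \ref{prop:clock}, the limit clock is the inverse Gaussian process $A_t=\inf\{u:u-B_u>t\}$. For $u\le A_T$,
\[
\theta_u=\sup_{v\le u}(v-B_v),\qquad Y_u:=\theta_u-u+B_u.
\]
Thus $Y$ is a Brownian motion with drift $-1$ and variance $\bar a^2$, reflected at zero, and calendar time is its reflection term. The limit problem is Markovian in $(\theta,X,Y)$. Each excursion of $Y$ is a cascade, during which the calendar stands still.

The same expression has a direct meaning for a Hawkes process with events $(T_i,z_i)$. By \eqref{eq:A0},
\begin{equation}\label{eq:Y}
t-A_t+B_{A_t}=\frac1{\lambda_\infty}\sum_{T_i\le t}\varrho(z_i)\int_{t-T_i}^\infty\varphi(s)ds.
\end{equation}
This is the expected number of future attacks directly triggered by past ones, divided by $\lambda_\infty$. For the kernel $\sum_jd_je^{-q_jt}$ and the factors $\varsigma^{(j)}$ of \cite{AM}, it equals $\lambda_\infty^{-1}\sum_jd_j\varsigma^{(j)}/q_j$.

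We return to the plant of the introduction. Take $K=-p$ with $p\in(0,1)$, $\kappa=1$ and $F=G=0$. Injections are useless, and the reward in business time is $\E[p\theta_\tau-\tau]$. Set
\[
y_*=\frac{\bar a^2}2\log\frac1{1-p},\qquad
v_*=y_*-\frac{\bar a^2p}2>0,\qquad
\tau_*=\inf\{u:Y_u\ge y_*\}\wedge A_T.
\]

\begin{proposition}\label{prop:plant}
For these data:
\begin{enumerate}[label=(\roman*)]
\item $\Vc(\delta_0)=0$ for every $T$.
\item $0<J(\tau_*)\le V^*(\delta_0)\le v_*$ for every $T$, and $J(\tau_*)\to v_*$ as $T\to\infty$.
\item There is $v'<v_*$, independent of $T$, such that $J(\tau)\le v'$ for every stopping time $\tau\le A_T$ of the filtration generated by $\theta$.
\item Along any sequence of kernels with $\eps\to0$ and $\pi_\varphi\to\delta_0$ vaguely, the reward for closing the plant when \eqref{eq:Y} first reaches $y_*$ converges to $J(\tau_*)$.
\end{enumerate}
\end{proposition}

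\begin{proof}
(i) The process $A$ has independent increments relative to $(\mathcal F_t)$, and $\E A_t=t$. So $pt-A_t$ is a supermartingale.

(ii) Let $H(y)=\frac{\bar a^2}2(e^{2y/\bar a^2}-1)$. It satisfies $\frac{\bar a^2}2H''=H'$ and $H'(0)=1$. Hence $H(Y)-\theta$ is a local martingale on $[0,A_T]$. It is bounded below by $-T$, so $\E H(Y_\tau)\le\E\theta_\tau$ for $\tau\le A_T$. Since $\tau=\theta_\tau-Y_\tau+B_\tau$ and $\E B_\tau=0$,
\begin{equation}\label{eq:h}
J(\tau)=\E[Y_\tau-(1-p)\theta_\tau]\le\E\,\mathsf h(Y_\tau),\qquad\mathsf h(y)=y-(1-p)H(y).
\end{equation}
The strictly concave function $\mathsf h$ has its maximum $v_*$ at $y_*$. For $\tau_*$ there is equality in \eqref{eq:h}, because $Y$ is bounded up to that time; this is the classical drawdown computation \cite{Ta}. As $Y_{A_T}=0$, we get $J(\tau_*)=v_*\PP(\tau_*<A_T)$. This probability is positive and tends to one as $T\to\infty$.

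(iii) By It\^o's excursion theory \cite[Chapter XII]{RY}, given the whole path of $\theta$, the excursions of $Y$ are independent Brownian excursions whose lengths are the jumps of $A$. The drift does not affect their law given their lengths. At age $s$, an excursion of length $l$ has the law of $\bar a\sqrt{s(l-s)/l}\,|\mathcal N|$, where $\mathcal N$ is a standard Gaussian vector in $\R^3$.

If $\tau$ is a function of $\theta$, then given $\theta$ the variable $Y_\tau$ has the law of $r|\mathcal N|$ for some $r\ge0$. By \eqref{eq:h},
\[
J(\tau)\le v':=\sup_{r\ge0}\E\,\mathsf h(r|\mathcal N|).
\]
The expectation is continuous in $r$, strictly below $v_*$, and tends to $-\infty$ as $r\to\infty$. Hence $v'<v_*$.

(iv) Use the coupling of Lemma \ref{lem:inverse}. The processes $\theta$ and $B$ of the Hawkes models converge to those of the limit in probability, uniformly on compact sets. For $B$ this follows from the bound at block ends and a fourth-moment bound within blocks. The horizons $A_T$ converge as well. In the limit, $Y$ exceeds $y_*$ immediately after reaching it, and $Y_{A_T}=0$. So the stopping times converge in probability. The rewards are uniformly integrable by Lemma \ref{lem:basic}(a).
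\end{proof}

The filtration of $\theta$ describes a manager who sees the loss accumulate continuously through each jump and may stop at any point. Part (iii) shows that, for long horizons, allowing such stops does not repair the L\'evy model. The Hawkes manager also sees the timing of the attacks within a cascade. This timing vanishes from the limiting loss process, but it determines the statistic \eqref{eq:Y} and keeps a positive value in the limit.

\begin{thebibliography}{99}\small
\bibitem{AAR} E.~Abi Jaber, E.~Attal and M.~Rosenbaum, \emph{From hyper roughness to jumps as $H\to-1/2$}, arXiv:2503.16985.
\bibitem{AAS} E.~Abi Jaber, E.~Attal and A.~S{\o}jmark, \emph{Volterra clocks and their pure-jump limits: hitting times of curved boundaries}, arXiv:2605.29073.
\bibitem{AM} I.~Agostino and T.~Mastrolia, \emph{Approximation of singular-stopping control driven by Hawkes processes via rescaled MDPs}, arXiv:2602.05025.
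\bibitem{Baldwin} A.~Baldwin, I.~Gheyas, C.~Ioannidis, D.~Pym and J.~Williams, \emph{Contagion in cyber security attacks}, J. Oper. Res. Soc. 68 (2017).
\bibitem{BB} P.~Bank and D.~Besslich, \emph{Modelling information flows by Meyer-$\sigma$-fields in the singular stochastic control problem of irreversible investment}, Ann. Appl. Probab. 30 (2020).
\bibitem{BMY} T.~R.~Bielecki, T.~Mastrolia and H.~Yan, \emph{Continuous-time reinforcement learning for controlled Hawkes jump-diffusions}, arXiv:2608.19151.
\bibitem{CT} F.~Coquet and S.~Toldo, \emph{Convergence of values in optimal stopping and convergence of optimal stopping times}, Electron. J. Probab. 12 (2007).
\bibitem{EK} S.~N.~Ethier and T.~G.~Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{HO} A.~G.~Hawkes and D.~Oakes, \emph{A cluster process representation of a self-exciting process}, J. Appl. Probab. 11 (1974).
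\bibitem{JR15} T.~Jaisson and M.~Rosenbaum, \emph{Limit theorems for nearly unstable Hawkes processes}, Ann. Appl. Probab. 25 (2015).
\bibitem{JR16} T.~Jaisson and M.~Rosenbaum, \emph{Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes}, Ann. Appl. Probab. 26 (2016).
\bibitem{JuM} P.~Jusselin and T.~Mastrolia, \emph{Scaling limit for stochastic control problems in population dynamics}, Appl. Math. Optim. 88 (2023).
\bibitem{JuR} P.~Jusselin and M.~Rosenbaum, \emph{No-arbitrage implies power-law market impact and rough volatility}, Math. Finance 30 (2020).
\bibitem{Ka} O.~Kallenberg, \emph{Foundations of Modern Probability}, 3rd ed., Springer, 2021.
\bibitem{KT} M.~Khabou and M.~Talbi, \emph{Markov approximation for controlled Hawkes jump-diffusions with general kernels}, arXiv:2507.11294.
\bibitem{KM} H.~J.~Kushner and L.~F.~Martins, \emph{Numerical methods for stochastic singular control problems}, SIAM J. Control Optim. 29 (1991).
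\bibitem{LP} D.~Lamberton and G.~Pag\`es, \emph{Sur l'approximation des r\'eduites}, Ann. Inst. H. Poincar\'e Probab. Statist. 26 (1990).
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}, Cambridge University Press, 2020.
\bibitem{Mc} R.~McCrickerd, \emph{On spatially irregular ordinary differential equations and a pathwise volatility modelling framework}, Ph.D. thesis, Imperial College London, 2021.
\bibitem{PZ} T.~Pace and G.~\v{Z}itkovi\'c, \emph{Convergence of nonhomogeneous Hawkes processes and Feller random measures}, arXiv:2412.15999.
\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{Ta} H.~M.~Taylor, \emph{A stopped Brownian motion formula}, Ann. Probab. 3 (1975).
\bibitem{Xu} W.~Xu, \emph{Scaling limit theorems for multivariate Hawkes processes and stochastic Volterra equations with measure kernel}, arXiv:2412.14459.
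\bibitem{Z} G.~\v{Z}itkovi\'c, \emph{A superprocess-based approach to rough CIR processes and Feller random measures}, arXiv:2610.05675.
\bibitem{DP} \emph{Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions}, arXiv:2612.34616.
\bibitem{OS} \emph{Optimal stopping of controlled Hawkes jump-diffusions with an application to optimal exit}, arXiv:2612.39295.
\end{thebibliography}

\end{document}
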